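# A Sharp Threshold for Nondecreasing Step Sizes in the Gradient Projection Method for Convex Bang-Bang Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex box-constrained optimal control problems whose gradient is Lipschitz from $L^1$ to $L^\infty$ and whose switching function vanishes to order at most $\theta\ge1$. Let $\mu_k$ be the sum of the first $k$ step sizes. We prove that nondecreasing step sizes $\lambda_k$ make the gradient projection method locally convergent on all such problems if and only if $\lambda_k=o(\mu_k^{(\theta+1)/(2\theta^2)})$. For $\theta>1$, steps of the critical order with a small constant reduce the squared $L^2$ error locally at the rate $k^{-2\theta/((2\theta+1)(\theta-1))}$, compared with $k^{-1/\theta}$ for bounded steps. We construct one scalar linear-quadratic problem on which no locally convergent nondecreasing step sequence guarantees a better rate. Its coefficients are bounded, and smooth except at one point. The same exponent is the exact worst-case exponent of an Armijo rule with step doubling.

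**Keywords:** Gradient projection method, Bang-bang control, Unbounded step sizes, Lower bound, Convergence rate.

**Mathematics Subject Classification (2020).** 49J30, 49M05, 65K10, 90C25.

## 1 Introduction

When the control enters an optimal control problem linearly, the objective is not strongly convex, and the speed of gradient methods depends on the zeros of the switching function. Dunn related the rates of the conditional gradient method [4] and of the gradient projection method [5] to growth conditions at the solution. Kunisch and Walter [7] extended the conditional gradient results to composite objectives. Veliov and Vuong [10] proved linear convergence for a discretization with strongly convex feasible sets.

Our starting point is the work of Preininger and Vuong [8] on convex problems of the form

$$\text{minimize }\ g(x(T))+\int_0^T h(t,x(t),u(t))\,dt \tag{1.1}$$

subject to

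$$\dot x(t)=f(t,x(t),u(t)),\quad x(0)=x_0,\qquad u(t)\in[-1,1]^m. \tag{1.2}$$

Let $\lambda_k$ be the step sizes and $\mu_k:=\sum_{i<k}\lambda_i$. For zeros of order at most $\theta$ and sufficiently small steps, they obtain

$$\|u_k-u^*\|^2=O(\mu_k^{-1/\theta}), \tag{1.3}$$

and they show by an example that this is sharp. Since their steps are bounded, the resulting rate is at best $k^{-1/\theta}$. The example has a linear objective, however, so longer steps solve it arbitrarily fast. We ask how fast the steps may grow before (1.3) breaks down.

We answer this for nondecreasing steps and for convex problems whose gradient is Lipschitz from $L^1$ to $L^\infty$, a class that includes the smooth control-affine problems of [8]. The answer involves the exponents

$$\gamma:=\frac{\theta+1}{2\theta^2},\qquad \omega:=\frac1{\theta(1-\gamma)}=\frac{2\theta}{(2\theta+1)(\theta-1)}\quad(\text{the latter for }\theta>1).$$

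- Nondecreasing steps give local convergence on every problem of order $\theta$ if and only if $\lambda_k=o(\mu_k^\gamma)$. In that case (1.3) holds locally. Otherwise even weak convergence can fail (Corollary 4.3).
- For $\theta>1$, suitable increasing steps give $\|u_k-u^*\|^2=O(k^{-\omega})$ locally (Corollary 3.3). On one fixed problem, no locally convergent nondecreasing sequence guarantees more, even if it is tuned to that problem (Theorem 4.4).
- For $\theta>1$, the worst-case rate of an Armijo rule with step doubling is also exactly $k^{-\omega}$ (Proposition 4.6).

The counterexamples to local convergence have a bounded coefficient that is discontinuous at one point. Smooth versions rule out any neighbourhood of convergence that is uniform over the problem class.

The value of $\gamma$ has a simple explanation. In the example of [8] the error lives on a set of length $\mu_k^{-1/\theta}$, which suggests that steps of order $\mu_k^{1/\theta}$ are stable. But an objective gap $\varepsilon=\mu_k^{-1-1/\theta}$ allows an error of order $\sqrt\varepsilon$ in the switching function. This can release the constraint on a set of length $\varepsilon^{1/(2\theta)}=\mu_k^{-\gamma}$, which is much larger when $\theta>1$. Our main task is to make this happen along an actual run of the method.

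The idea of measuring curvature in $L^1$ comes from the conditional gradient analyses [4, 7]. They give linear convergence for $\theta=1$, and the exponent $\theta/((\theta+2)(\theta-1))<\omega$ for the $L^1$ error when $\theta>1$. For $\theta=2$, this exponent and that of [8] equal $1/2$, whereas $\omega=4/5$. Sharp lower bounds for step-size schedules in unconstrained gradient descent were recently proved in [6, 11]. They concern a fixed Euclidean Lipschitz constant, whereas here the effective constant tends to zero along the iteration.

Section 2 states the assumptions. Section 3 proves convergence below the threshold, and Section 4 contains the lower bounds. Section 5 lists what remains open.

## 2 Preliminaries

We regard controls as scalar functions on $[0,T]\times\{1,\dots,m\}$ and write $|E|$ for the measure of a subset. The norms of $L^2$, $L^1$ and $L^\infty$ are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Let $\mathcal U$ be the set of controls with values in $[-1,1]$, and let $\Pi$ be the $L^2$ projection onto $\mathcal U$, which is pointwise clipping. The cost of a control $u$ is denoted by $J(u)$.

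**Assumption (H1).** The function $J$ is well defined, convex and continuously differentiable on $\mathcal U$, and it has a minimizer $u^*$.

Put $J^*:=J(u^*)$. The *switching function* is $\sigma^*:=\nabla J(u^*)$. Optimality gives $u^*=-\operatorname{sign}\sigma^*$ wherever $\sigma^*\neq0$.

**Assumption (H2).** There is $K\ge1$ such that $\|\nabla J(u)-\nabla J(v)\|_\infty\le K\|u-v\|_1$ for all $u,v\in\mathcal U$.

By Gronwall's inequality, (H2) holds if $f$ and $h$ are affine in $u$, the data are $C^2$ and the trajectories are uniformly bounded. It implies

$$J(v)\le J(u)+\langle\nabla J(u),v-u\rangle+\tfrac K2\|v-u\|_1^2. \tag{2.1}$$

**Assumption (H3).** There is $\theta\ge1$ such that $|\{|\sigma^*|\le r\}|\le r^{1/\theta}$ for all $r>0$.

Suppose that $\sigma^*$ is continuous and satisfies condition (B3) of [8], namely $|\sigma^*_j(t)|\ge\alpha|t-s|^\theta$ near every zero $s$ of every component. Then (H3) holds after the cost is multiplied by a constant, which amounts to rescaling all steps by a common factor.

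We write $\mathcal C(\theta,K)$ for the class of problems satisfying (H1)–(H3), and put

$$M:=K^{1+1/(2\theta)}.$$

A problem is *of order $\theta$* if it belongs to some $\mathcal C(\theta,K)$ after its cost is multiplied by a positive constant.

The following growth estimate is standard; see [8, 9], and [3] for measure conditions such as (H3).

**Lemma 2.1.** *Assume (H1) and (H3). For $u\in\mathcal U$ and $\varepsilon:=J(u)-J^*$,*

$$\int|\sigma^*|\,|u-u^*|\le\varepsilon,\qquad \|u-u^*\|^2\le2\|u-u^*\|_1\le6\varepsilon^{1/(\theta+1)}.$$

*Proof.* The first inequality is convexity. Splitting the domain at $|\sigma^*|=r$ gives $\|u-u^*\|_1\le2r^{1/\theta}+\varepsilon/r$. Take $r=\varepsilon^{\theta/(\theta+1)}$, or let $r\to0$ if $\varepsilon=0$, and use $|u-u^*|\le2$. Q.E.D.

## 3 Convergence Analysis

**Algorithm GPM.** Given $u_0\in\mathcal U$ and positive steps $\lambda_k$, compute

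$$u_{k+1}=\Pi(u_k-\lambda_k\nabla J(u_k)),\qquad k=0,1,\dots$$

We call a step sequence *locally convergent* for a problem if $\|u_k-u^*\|\to0$ for all $u_0\in\mathcal U$ in some $L^2$ neighbourhood of $u^*$.

The next estimate shows that the admissible step grows as the objective gap shrinks. Inequality (3.1) is the Armijo test along the projection arc [2].

**Proposition 3.1.** *Consider a problem in $\mathcal C(\theta,K)$. Let $\nu\ge1$, let $u\in\mathcal U$ satisfy $J(u)-J^*\le\nu^{-1-1/\theta}$, and put $u^+:=\Pi(u-\lambda\nabla J(u))$ with $\lambda>0$.*

*(i) If $\lambda\le\nu^\gamma/(20M)$, then*

$$J(u^+)\le J(u)+\tfrac12\langle\nabla J(u),u^+-u\rangle. \tag{3.1}$$

*(ii) If (3.1) holds, then $J(u^+)-J^*\le\big(\nu+\min\{\lambda,\nu\}/48\big)^{-1-1/\theta}$.*

*Proof.* Put $\varepsilon:=J(u)-J^*$, $\phi:=\nabla J(u)$ and $\Delta:=u^+-u$. If $\varepsilon=0$, then $u^+=u=u^*$. Otherwise we may increase $\nu$ so that $\varepsilon=\nu^{-1-1/\theta}$.

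(i) Let $r:=2\sqrt{K\varepsilon}$. Let $\Phi$ be either $J-J^*$ or $J-J^*-\langle\sigma^*,\cdot-u^*\rangle$. Both functions are nonnegative on $\mathcal U$, are at most $\varepsilon$ at $u$, and satisfy (2.1). We claim that

$$u+d\in\mathcal U,\quad\langle\nabla\Phi(u),d\rangle\le-r\|d\|_1\quad\Longrightarrow\quad\|d\|_1\le r/K. \tag{3.2}$$

Otherwise we could shorten $d$ to $L^1$ norm $r/K$ and obtain $\Phi(u+d)\le\varepsilon-r^2/(2K)<0$.

We next bound the measure of $F:=\{|\phi|\le2r\}$. Put $F_1:=F\cap\{|\sigma^*|>3r\}$ and $d:=-(u+u^*)\mathbf 1_{F_1}$. Then $u+d\in\mathcal U$ and $\sigma^*d\ge0$, so $(\phi-\sigma^*)d\le-r|d|$. By (3.2) and Lemma 2.1,

$$\int_{F_1}|u+u^*|\le\frac rK,\qquad\int_{F_1}|u-u^*|\le\frac{\varepsilon}{3r}=\frac r{12K}.$$

The two integrands add up to $2$, so $|F_1|\le r/K$. Since $\varepsilon\le1\le K$, we have $r/K\le\min\{r,2\}\le2r^{1/\theta}$. With (H3) this gives

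$$K|F|\le5Kr^{1/\theta}\le10M\varepsilon^{1/(2\theta)}=10M\nu^{-\gamma}\le\frac1{2\lambda}.$$

Write $\Delta_1:=\Delta\mathbf 1_F$ and $\Delta_2:=\Delta-\Delta_1$. Pointwise, $-\phi\Delta=|\phi||\Delta|\ge\Delta^2/\lambda$. Hence

$$2K\|\Delta_1\|_1^2\le2K|F|\,\|\Delta_1\|^2\le-\langle\phi,\Delta_1\rangle.$$

Moreover, $-\langle\phi,\Delta_2\rangle\ge2r\|\Delta_2\|_1$. So (3.2) applies to $\Delta_2$ and yields $2K\|\Delta_2\|_1^2\le-\langle\phi,\Delta_2\rangle$. Therefore $K\|\Delta\|_1^2\le-\langle\phi,\Delta\rangle$, and (3.1) follows from (2.1).

(ii) The point $u^+$ minimizes $\langle\phi,\cdot-u\rangle+\|\cdot-u\|^2/(2\lambda)$ over $\mathcal U$. Compare it with $u+t(u^*-u)$, where $t:=\min\{\lambda,\nu\}/(6\nu)$. Lemma 2.1 gives $\|u-u^*\|^2\le6\nu\varepsilon$, so by convexity

$$\langle\phi,\Delta\rangle\le-t\varepsilon+3t^2\nu\varepsilon/\lambda\le-t\varepsilon/2.$$

Thus $J(u^+)-J^*\le\varepsilon(1-t/4)\le\varepsilon(1+t/8)^{-1-1/\theta}$, which is the assertion. Q.E.D.

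**Theorem 3.2.** *Consider a problem in $\mathcal C(\theta,K)$ and put $\nu_k:=1+\mu_k/48$. Suppose that*

$$\lambda_k\le\frac{\nu_k^\gamma}{20M}\qquad\text{for all }k\ge k_0, \tag{3.3}$$

*and that $J(u_{k_0})-J^*\le\nu_{k_0}^{-1-1/\theta}$. Then, for all $k\ge k_0$,*

$$J(u_k)-J^*\le\nu_k^{-1-1/\theta},\qquad\|u_k-u^*\|^2\le2\|u_k-u^*\|_1\le6\nu_k^{-1/\theta}.$$

*In particular, every step sequence with $\mu_k\to\infty$ and $\limsup M\lambda_k\mu_k^{-\gamma}<10^{-3}$ is locally convergent, with the rate (1.3).*

*Proof.* Condition (3.3) implies $\lambda_k\le\nu_k$, so the estimates follow by induction from Proposition 3.1 and Lemma 2.1. Under the last hypothesis, (3.3) holds for some $k_0$ because $\nu_k^\gamma\ge\mu_k^\gamma/48$. Each of the first $k_0$ steps is a continuous map that fixes $u^*$. The condition on $u_{k_0}$ therefore holds when $u_0$ is close to $u^*$. Q.E.D.

**Corollary 3.3.** *Consider a problem in $\mathcal C(\theta,K)$, and define increasing steps by equality in (3.3) for all $k\ge0$. If $J(u_0)-J^*\le1$, then*

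$$\|u_k-u^*\|^2\le\begin{cases}6\,(1+K^{-3/2}/960)^{-k},&\theta=1,\\ C_\theta\,(1+k/M)^{-\omega},&\theta>1.\end{cases}$$

*Proof.* We have $\nu_{k+1}=\nu_k+\nu_k^\gamma/(960M)\le2\nu_k$. For $\theta=1$ this sequence is geometric. For $\theta>1$ the mean value theorem gives $\nu_{k+1}^{1-\gamma}-\nu_k^{1-\gamma}\ge(1-\gamma)/(1920M)$. Q.E.D.

## 4 Lower Bounds

Throughout this section $\theta\ge1$ and $K\ge10^5$. We make no attempt to optimize absolute constants. All examples have the scalar form

$$\begin{array}{ll}\text{minimize}&\dfrac K2x(1)^2+\displaystyle\int_0^1\sigma(t)u(t)\,dt\\[2mm] \text{subject to}&\dot x(t)=b(t)(u(t)+1),\quad x(0)=0,\quad u(t)\in[-1,1],\end{array} \tag{4.1}$$

with $|b|\le1$ and $\sigma(t)\ge t^\theta$. In terms of $v:=u+1\in[0,2]$,

$$J(u)-J^*=\int\sigma v+\frac K2\Big(\int bv\Big)^2,\qquad\nabla J(u)=\sigma+Kb\int bv.$$

Thus $u^*\equiv-1$, $\sigma^*=\sigma$, and the problem belongs to $\mathcal C(\theta,K)$. The sharpness example of [8] is the case $b=0$, $\sigma=t^\theta$.

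### 4.1 The construction

To a *scale* $s\in(0,1/K]$ we associate

$$S:=\Big(\frac{Ks^{1+1/\theta}}{8000}\Big)^{1/2},\qquad w:=\frac{s^{1/\theta}}{10},\qquad W:=\frac{S^{1/\theta}}{10},\qquad\ell:=KW.$$

Direct computation gives

$$3s\le S\le1,\qquad Ksw=800S^2,\qquad\ell\ge10^4S,\qquad\ell=\frac{Ms^\gamma}{10\cdot8000^{1/(2\theta)}}\ge\frac{Ms^\gamma}{900}. \tag{4.2}$$

The *block* of scale $s$ consists of four intervals with the following values.

| Interval $I$ | $\sigma_I$ | $b_I$ |
|---|---|---|
| $A=[w,2w]$ | $s$ | $s/(8S)$ |
| $B=[3w,4w]$ | $3s$ | $-s/(8S)$ |
| $P=[5W,6W]$ | $S$ | $-1$ |
| $Q=[7W,8W]$ | $S$ | $1$ |

The intervals $A$ and $B$ act as a clock: they make the terminal state drift slowly during the iteration. The intervals $P$ and $Q$ carry curvature $\ell$, but the control on them stays at its bound until the drift reaches a threshold. Early short steps therefore cannot damp the oscillation that later long steps amplify.

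Take a finite or infinite list of scales $s_1,s_2,\dots$ such that

$$20\,\ell(s_{n+1})\le s_n. \tag{4.3}$$

For each interval $I$ of each block, choose a smooth function $0\le\chi_I\le1$ that equals $1$ on $I$ and vanishes at distance $s/(16K)$ or more from $I$, where $s$ is the scale of the block. This distance is less than $w/4$. Also, (4.3) gives $10W(s_{n+1})\le s_n/(2K)<w(s_n)/2$. All the supports are therefore disjoint. Define

$$b:=\sum_I\chi_Ib_I,\qquad\sigma(t):=t^\theta+\sum_I\chi_I(t)(\sigma_I-t^\theta). \tag{4.4}$$

These functions are smooth on $(0,1]$, with $|b|\le1$ and $t^\theta\le\sigma(t)\le(20t)^\theta$. In particular $\sigma$ is continuous, and its only zero has order exactly $\theta$. For each scale $s$ in the list, two further properties hold.

**(P1)** On $[0,10W]$ we have $\sigma\le S$. The set $E:=\{t\le10W:b(t)\ne0\}\setminus(A\cup B\cup P\cup Q)$ satisfies $|E|\le s/K$.

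Indeed, the eight transition zones of the block have total length at most $s/(2K)$, and all later blocks lie in $[0,s/(2K)]$.

**(P2)** On $(10W,1]$ we have $\sigma\ge20\ell|b|$.

Indeed, on an earlier block of scale $s'$ we have $\sigma\ge\chi_I\sigma_I\ge s'|b|$, and $s'\ge20\ell$ by (4.3).

**Proposition 4.1.** *Consider (4.1) with the data (4.4), and let $s$ be one of the scales. Suppose that for some $k$,*

$$\mu_k\le\frac1{800s}\qquad\text{and}\qquad\lambda_i\ge\frac{4000}{\ell}\quad\text{for all }i\ge k. \tag{4.5}$$

*Then there is $u_0\in\mathcal U$ with $\|u_0-u^*\|^2\le3w$ such that, for all large $i$, the terminal states $x_i(1)$ alternate in sign and satisfy $|x_i(1)|\ge2S/K$.*

*Proof.* We use starting points of the form

$$v_0=(a+y/100)\mathbf 1_A+a\mathbf 1_B,\qquad a\in\{1/100,\,1\},\quad y\in[0,2].$$

They satisfy $\|v_0\|^2\le3w$.

*Step 1: reduction.* Every $v_i$ vanishes on $(10W,1]$. Indeed, if $v_i$ does, then $K|\int bv_i|\le20\ell$, so the gradient is nonnegative there by (P2).

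Put $z_i:=Kx_i(1)/S$, so that $\nabla J(u_i)=\sigma+Sz_ib$. On $A,B,P,Q$ the gradient equals, respectively,

$$s(1+z_i/8),\qquad s(3-z_i/8),\qquad S(1-z_i),\qquad S(1+z_i).$$

Hence $v_i$ is constant on each of these intervals. Define

$$p_i:=\frac{\ell\,v_i(P)}S,\qquad q_i:=\frac{\ell\,v_i(Q)}S,\qquad\alpha_i:=\ell\lambda_i,\qquad R:=\frac{2\ell}S\ge2\cdot10^4.$$

With $[\,\cdot\,]$ denoting clipping to $[0,R]$, we obtain

$$p_{i+1}=[p_i+\alpha_i(z_i-1)],\qquad q_{i+1}=[q_i-\alpha_i(z_i+1)],\qquad z_i=c_i+q_i-p_i, \tag{4.6}$$

where, by (4.2),

$$c_i:=100\big(v_i(A)-v_i(B)\big)+\frac KS\int_Ebv_i.$$

The last term has modulus at most $2s/S\le1$. Thus $|c_i|\le201$, and $c_0=y$.

*Step 2: a large value of $|z_i|$ sustains itself.* Suppose that $i\ge k$ and $z_i\ge17/16$. Then

$$d:=\alpha_i(z_i-1)\ge\frac{4000}{17}z_i\ge z_i+203\ge q_i-p_i.$$

We have $p_{i+1}=\min\{R,p_i+d\}$ and $q_{i+1}\le(q_i-d)_+$. Checking the four possible combinations gives

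$$p_{i+1}-q_{i+1}\ge\min\{R,\ d,\ 2d-(q_i-p_i)\}\ge203.$$

Hence $z_{i+1}\le-2$. Symmetrically, $z_i\le-17/16$ implies $z_{i+1}\ge2$. It therefore suffices to find $a$ and $y$ such that

$$|z_i|\ge17/16\quad\text{for some }i\ge k. \tag{4.7}$$

*Step 3: the clock.* Put $\tau_i:=100s\mu_i$ and $\rho:=100s/\ell\le1$. Then $\tau_{i+1}-\tau_i=\rho\alpha_i$ and $\tau_k\le1/8$. We claim that if $|z_0|,\dots,|z_i|\le2$ and $\tau_{i+1}\le25a$, then

$$\rho\alpha_i\le c_{i+1}-c_i\le3\rho\alpha_i. \tag{4.8}$$

Up to index $i+1$ the values on $A$ and $B$ decrease, each by a total of at most $\frac{13}4s\mu_{i+1}<a$. So they are not clipped, and the first term of $c_i$ increases by

$$100s\lambda_i(2-z_i/4)\in[150s\lambda_i,\,250s\lambda_i].$$

By (P1), the gradient has modulus at most $3S$ on $E$, so the second term changes by at most $3s\lambda_i$. This proves (4.8).

*Step 4: setting the clock.* Fix $a$, an index $j$ with $\tau_j\le1/4$, and $\delta\in[0,\rho/2]$. We claim that $y$ can be chosen so that

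$$c_j=1+\delta,\qquad p_j\le\delta/2,\qquad q_j=0,\qquad 0\le z_i\le2\quad(i\le j). \tag{4.9}$$

Consider the properties

$$c_i\ge0,\qquad q_i=0,\qquad p_i\le\tfrac12(c_i-1)_+. \tag{4.10}$$

They hold for $i=0$. Suppose that they hold up to an index $i<j$ and that $c_0,\dots,c_i\le1+\rho/2$. Then $0\le z_l\le c_l\le2$ for $l\le i$, so (4.8) applies and $q_{i+1}=0$. If $c_i\le1$, then $p_{i+1}=0$. Otherwise

$$p_{i+1}\le p_i+\tfrac12\rho\alpha_i\le p_i+\tfrac12(c_{i+1}-c_i)\le\tfrac12(c_{i+1}-1).$$

So (4.10) holds at $i+1$, and $c_{i+1}>c_i$.

The quantity $\max_{i\le j}c_i$ is continuous in $y$. For $y=0$, the induction and (4.8) bound it by $3\tau_j\le3/4$. For $y=1+\delta$ it is at least $1+\delta$. Choose $y$ for which it equals $1+\delta$. The induction then runs up to $j$ and shows that the maximum is $c_j$. This gives (4.9).

*Step 5: proof of (4.7).* If $\tau_{k+1}-\tau_k\ge1/16$, put $N:=k+1$. Otherwise $\tau_{k+1}<3/16$, and we let $N\ge k+2$ be the first index with $\tau_N>1/4$. In both cases $\tau_{N-1}\le1/4$.

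*Case $\tau_N>25$.* Apply Step 4 with $a=1/100$, $j=N-1$ and $\delta=\rho/2$. Then $z_j\ge1+\rho/4$, so $q_N=0$ and

$$p_N\ge\min\{R,(\tau_N-\tau_j)/4\}\ge6.$$

The value on $A$ has not increased, so $c_N\le100v_0(A)+1\le4$. Hence $z_N\le-2$, which gives (4.7).

*Case $\tau_N\le25$.* Choose $j\in\{k,k+1\}$ such that $N-j$ is odd. By the definition of $N$, we have $j<N$ and $\tau_N-\tau_j\ge1/16$. Apply Step 4 with $a=1$ and $\delta=0$. Then $p_j=0$ and $z_j=1$, so $p_{j+1}=0$.

Suppose that (4.7) fails. Then (4.8) holds for all $i<N$, and

$$e_i:=c_i-1\ge\tau_i-\tau_j\ge4000\rho\qquad(j<i\le N).$$

Let $j<i\le N-2$ and $p_i=0$. Since $z_i=1+e_i+q_i$, (4.6) gives $q_{i+1}=0$ and $p_{i+1}\ge\min\{R,\alpha_ie_i\}$. On the other hand,

$$2e_{i+1}\le2e_i+6\rho\alpha_i\le\alpha_ie_i\qquad\text{and}\qquad2e_{i+1}\le400\le R.$$

Thus $p_{i+1}\ge2e_{i+1}$, and so $1-z_{i+1}=p_{i+1}-e_{i+1}\ge p_{i+1}/2$. Since $\alpha_{i+1}\ge2$, it follows that $p_{i+2}=0$.

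As $N-j$ is odd, induction gives $p_N=0$. Then $z_N\ge c_N\ge1+\tau_N-\tau_j\ge17/16$, a contradiction. Q.E.D.

### 4.2 The threshold and the optimal rate

For nondecreasing steps, the next theorem matches Theorem 3.2 up to an absolute constant, including the dependence on $K$.

**Theorem 4.2.** *Let $\theta\ge1$ and $K\ge10^5$. Let the positive steps satisfy*

$$\limsup_{k\to\infty}\ M\mu_k^{-\gamma}\inf_{i\ge k}\lambda_i>3\cdot10^9.$$

*(i) There is a problem (4.1) in $\mathcal C(\theta,K)$, with $b$ and $\sigma$ smooth on $(0,1]$, and there are starting controls arbitrarily close to $u^*$, for which $\{u_k\}$ does not converge weakly and $\liminf J(u_k)>J^*$.*

*(ii) For every $\delta>0$ there is a problem (4.1) in $\mathcal C(\theta,K)$, with $b$ and $\sigma-t^\theta$ in $C^\infty[0,1]$, for which the same failure occurs from some $u_0$ with $\|u_0-u^*\|\le\delta$.*

*Proof.* The hypothesis implies $\mu_k\to\infty$. For each large $k$ at which the displayed expression exceeds $3\cdot10^9$, put $s:=1/(800\mu_k)$. By (4.2),

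$$\ell\,\inf_{i\ge k}\lambda_i\ge\frac{3\cdot10^9}{900\cdot800}>4000,$$

so (4.5) holds. These scales tend to zero. For (i), select an infinite list of them that satisfies (4.3), and apply Proposition 4.1 to each block. For (ii), use one sufficiently small scale. The conclusions follow because $x(1)$ is a continuous affine functional of $u$ and $J(u)-J^*\ge Kx(1)^2/2$. Q.E.D.

**Corollary 4.3.** *Let $\theta\ge1$. A nondecreasing sequence of positive steps is locally convergent for every problem of order $\theta$ if and only if*

$$\lambda_k=o\big(\mu_k^{(\theta+1)/(2\theta^2)}\big).$$

*In that case (1.3) holds for all starting controls near $u^*$.*

*Proof.* The condition is unchanged when all steps are rescaled, so sufficiency and the rate follow from Theorem 3.2. If $\limsup\lambda_k\mu_k^{-\gamma}>0$, then Theorem 4.2 applies for large $K$. Q.E.D.

For example, let $\theta>1$ and $\lambda_k=(k+1)^a$ with $a\ge0$. The condition becomes

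$$a<\frac{\theta+1}{(2\theta+1)(\theta-1)}.$$

The critical power is $3/5$ for $\theta=2$ and $2/7$ for $\theta=3$.

In Theorem 4.2 the problem depends on the steps. For the lower bound on the rate, one problem suffices.

**Theorem 4.4.** *Let $\theta\ge1$ and $K\ge10^5$. There is a problem (4.1) in $\mathcal C(\theta,K)$, with $b$ and $\sigma$ smooth on $(0,1]$, that has the following property. For every nondecreasing step sequence that is locally convergent for this problem, the iterates from $u_0\equiv0$ satisfy*

$$\limsup_{k\to\infty}k^{\omega}\|u_k-u^*\|^2>0\quad\text{if }\theta>1,\qquad\liminf_{k\to\infty}\|u_k-u^*\|^{1/k}>0\quad\text{if }\theta=1.$$

*Proof.* Take $s_1=1/K$ and define an infinite list of scales by equality in (4.3). Write $\ell_n,w_n$ for the associated parameters. By local convergence and Proposition 4.1, condition (4.5) fails for all large $n$. Since the steps are nondecreasing, this means that

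$$\mu_k\le\frac1{800s_n}\quad\Longrightarrow\quad\lambda_k<\frac{4000}{\ell_n}. \tag{4.11}$$

On $[9w_n/4,11w_n/4]$ we have $b=0$ and $\sigma\le s_n$, so there $v_k=(1-\mu_k\sigma)_+$. Consequently,

$$\mu_k\le\frac1{800s_n}\quad\Longrightarrow\quad\|u_k-u^*\|^2\ge\frac{w_n}8. \tag{4.12}$$

Let $\theta>1$ and $k_n:=\lfloor\ell_n/(3.2\cdot10^6s_n)\rfloor$. Induction with (4.11) gives $\mu_k\le4000k/\ell_n\le1/(800s_n)$ for $k\le k_n$. By (4.2), $k_n\asymp s_n^{\gamma-1}\to\infty$, and hence $w_n\asymp k_n^{-\omega}$. The claim follows from (4.12).

If $\theta=1$, the scales form a geometric sequence. For large $k$, take the least $n$ with $\mu_k\le1/(800s_n)$. Then $1/s_n=O(\mu_k)$. By (4.11), $\lambda_k=O(\mu_k)$, so $\mu_k$ grows at most geometrically. By (4.12), $\|u_k-u^*\|^2\ge c/\mu_k$ for some $c>0$. Q.E.D.

**Remark 4.5.** Suppose that a nondecreasing sequence is locally convergent on all of $\mathcal C(\theta,K)$. By Theorem 4.2, $\lambda_k\le4\cdot10^9\mu_k^\gamma/M$ for large $k$. For $b=0$, $\sigma=t^\theta$ and $u_0\equiv0$, the squared error is a constant multiple of $\mu_k^{-1/\theta}$ once $\mu_k\ge1$ [8, Example 3.7]. If $\theta>1$, it is therefore at least $c_\theta(k/M)^{-\omega}$ for all large $k$. If $\theta=1$, comparison with Corollary 3.3 shows that the best linear convergence factor that such sequences can guarantee is $1-\Theta(K^{-3/2})$ as $K\to\infty$.

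### 4.3 Backtracking

Consider the following Armijo rule with doubling. Put $\lambda_{-1}:=1/2$, and let $\lambda_k$ be the first of $2\lambda_{k-1},\lambda_{k-1},\lambda_{k-1}/2,\dots$ that satisfies (3.1) at $u_k$. These steps are adaptive and need not be monotone, but they lead to the same exponent.

**Proposition 4.6.** *Let $\theta>1$ and $K\ge10^5$. For this rule, let $\mathcal E_k$ be the supremum of $\|u_k-u^*\|^2$ over all problems in $\mathcal C(\theta,K)$ and all $u_0$ with $J(u_0)-J^*\le1$. There are $c,C>0$, depending on $\theta$ and $K$, such that $ck^{-\omega}\le\mathcal E_k\le Ck^{-\omega}$ for all large $k$.*

*Proof.* For the upper bound, put $\nu_0:=1$ and $\nu_{k+1}:=\nu_k+\nu_k^\gamma/(1920M)$. We show by induction that

$$J(u_k)-J^*\le\nu_k^{-1-1/\theta}\qquad\text{and}\qquad\lambda_k\ge\frac{\nu_k^\gamma}{40M}.$$

The first trial step satisfies the second inequality: it equals $1$ for $k=0$, and afterwards $\nu_k\le2\nu_{k-1}$. By Proposition 3.1(i), every rejected step exceeds twice this bound, so the accepted step satisfies it too. Proposition 3.1(ii) then gives the first inequality at $k+1$. We conclude as in Corollary 3.3.

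For the lower bound, take one block of small scale $s$, and set $b=0$ and $v_0=0$ outside $A\cup P$. We work in the invariant plane of functions that are constant on $A$ and on $P$ and vanish elsewhere. As before, let $z=Kx(1)/S$ and $p=\ell v(P)/S=100v(A)-z$. Since $\theta>1$, we have $s/\ell\to0$ as $s\to0$. By (4.2),

$$\ell':=K\|b\|^2=\ell+12.5s.$$

In this plane write $\sigma=G-\bar zSb$ with $G\perp b$. Then $\bar z=(\ell-100s)/\ell'$ and $0<K\|G\|^2=O(sS^2)$, and the gradient is $G+(z-\bar z)Sb$. Put

$$r:=\frac{(z-\bar z)^2S^2\|b\|^2}{\|G\|^2},\qquad\text{so that}\qquad(z-\bar z)^2=r\cdot O(s/\ell).$$

An unclipped step with $\alpha:=\lambda\ell'$ multiplies $r$ by $(1-\alpha)^2$. It satisfies (3.1) exactly when $(\alpha-1)r\le1$.

Choose $s$ so that $\ell'=3\cdot2^{-n-1}$ for a large integer $n$, and first ignore clipping. The steps $1,2,\dots,2^{n-1}$ have $\alpha\le3/4$ and are accepted. Together they multiply $r$ by a factor bounded below independently of $n$. Take $v_0(A)=1$, and choose $v_0(P)$ so that $r=1$ after these steps. From then on the accepted values of $\alpha$ alternate between $3/2$ and $3$, while $r$ alternates between $1$ and $1/4$. The trial values $6$ and $3$ are rejected at $r=1$.

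So $r$ is bounded at all trial points, and $z=1+o(1)$ uniformly as $s\to0$. Each trial step lowers $v(A)$ by at most $2s\lambda\le12s/\ell$. During the first $\lfloor\ell/(24s)\rfloor$ iterations, all trial points therefore have $v(A)\in[1/2,1]$ and $p\in(0,R)$. Hence no clipping occurs, and $\|u_k-u^*\|^2\ge w/4$ for $k\le\ell/(24s)$. The initial gap is $O(sw)$, which is below $1$ for small $s$.

Finally, $w\asymp(\ell/s)^{-\omega}$, and consecutive admissible values of $s$ have bounded ratio. This gives the lower bound for all large $k$. Q.E.D.

## 5 Concluding remarks

Under (H1)–(H3) and for nondecreasing steps, the estimate (1.3) of [8] extends locally up to steps of order $\mu_k^{(\theta+1)/(2\theta^2)}$. Beyond that order, convergence itself can fail.

Two questions remain open. First, our lower bounds on the rate do not cover arbitrary oscillating schedules. Such schedules accelerate unconstrained gradient descent [1], and they may improve on $\omega$ here as well. Second, the coefficient $b$ in Theorems 4.2(i) and 4.4 is discontinuous at the zero of the switching function. Theorem 4.2(ii) shows that smoothness alone does not raise the threshold uniformly over $\mathcal C(\theta,K)$. We do not know whether, for $\theta>1$, each individual problem with smooth data tolerates faster growing steps in a sufficiently small neighbourhood of its solution.
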